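# A SHORT PROOF OF FINITENESS FOR BLAND'S PIVOTING RULE

Claude

*Autonomous unpublished manuscript*

The simplex method under Bland's least-index rule, started from any feasible tableau, is shown to be finite by substituting one point into one equation. The argument needs no analysis of cycles or of degenerate pivots, and it also bounds the number of pivots in each column.

*Key words:* Linear programming, simplex method, Bland's rule, cycling.

## 1. A short proof of finiteness.

We work with the linear program

$$
\begin{aligned}
&\text{maximize} && x_0,\\
&\text{subject to} && Ax=b,\\
& && x_j\geqslant 0\quad (j=1,\ldots,n),
\end{aligned}
\tag{1.1}
$$

in which $A$ has $m+1$ linearly independent rows and columns indexed by $0,\ldots,n$. The tableau belonging to a basis $B=\{B_0=0,B_1,\ldots,B_m\}$ is the system

$$
x_{B_i}+\sum_{j\notin B}\bar a_{ij}x_j=\bar b_i\qquad (i=0,\ldots,m),
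$$

which has the same solutions as $Ax=b$. It is *feasible* if $\bar b_1,\ldots,\bar b_m\geqslant 0$.

Recall how a simplex pivot is made in a feasible tableau. The *candidates to enter* are the nonbasic variables $x_k$ with $\bar a_{0k}<0$. One of them is raised to a value $\theta$ while the other nonbasic variables are held at zero. This gives a solution $x(\theta)$ of $Ax=b$, with

$$
x_k(\theta)=\theta,\qquad x_{B_i}(\theta)=\bar b_i-\theta\bar a_{ik}\quad(i=0,\ldots,m).
$$

The *candidates to leave* are the variables $x_{B_i}$ that attain the minimum ratio

$$
\theta^*=\min\{\bar b_i/\bar a_{ik} : i\geqslant 1,\ \bar a_{ik}>0\}\geqslant 0.
$$

One of them is exchanged with $x_k$, and the new basic solution is $x(\theta^*)$. Since $x_0(\theta)$ is strictly increasing in $\theta$, the objective value never falls. The method stops when there is no candidate to enter (optimality) or none to leave (unboundedness).

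Bland's Rule I [1] is the following:

$$\text{the candidate to enter with the least index enters;}\tag{1.2(a)}$$

$$\text{the candidate to leave with the least index leaves.}\tag{1.2(b)}$$

Now go slightly too far: take $\theta$ greater than $\theta^*$ but less than every larger ratio, and call $x(\theta)$ an *overshoot* of the pivot. Among $x_1,\ldots,x_n$, the variables that are negative at an overshoot are exactly the candidates to leave. So (1.2(b)) says that *the leaving variable is the first of $x_1,\ldots,x_n$ that is negative at an overshoot.*

**THEOREM 1.1** (Bland [1]). *From any feasible tableau for* (1.1), *the simplex method under* Rule I *stops after finitely many pivots. In particular, it does not cycle.*

**PROOF.** Suppose it never stops, and let $q$ be the largest index such that $x_q$ enters infinitely often. Take a tableau at which $x_q$ enters, so late that no variable of higher index enters afterwards. Its row $0$ is

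$$
x_0+\sum_{j\notin B}\bar a_{0j}x_j=\bar b_0. \tag{1.3}
$$

At some later pivot $x_q$ leaves; let $w$ be an overshoot of that pivot. Then $w_0>\bar b_0$, because the objective value has not fallen and the overshoot raises it. Moreover, for $j\notin B$:

- if $j<q$, then $\bar a_{0j}\geqslant 0$ and $w_j\geqslant 0$, by (1.2(a)) and (1.2(b));
- if $j=q$, then $\bar a_{0j}<0$ and $w_j<0$;
- if $j>q$, then $w_j=0$, because $x_j$ never enters again.

Thus at $w$ the left side of (1.3) exceeds the right side. But $w$ solves $Ax=b$, so it satisfies (1.3), a contradiction. ∎

## 2. A count of the pivots.

The same substitution gives a quantitative result. In the proof above, the choice of $q$ and of a late tableau served only to ensure that $x_q$ leaves again, and that no variable of higher index enters in the meantime. We have therefore also proved the following.

*Observation* 2.1. Under Rule I, if $x_q$ enters at pivot number $s$ and leaves at pivot number $t>s$, then a variable of index greater than $q$ enters at one of the pivots $s+1,\ldots,t$.

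From this we obtain a bound that is stated in [1] without a detailed proof.

**COROLLARY 2.2.** *Under* Rule I, *from any feasible tableau, $x_q$ enters at most $2^{n-q}$ times, for $q=1,\ldots,n$.*

**PROOF.** By Observation 2.1, any two successive entries of $x_q$ are separated by the entry of a variable of higher index. Hence the number $N_q$ of entries of $x_q$ satisfies

$$
N_q\leqslant 1+N_{q+1}+\cdots+N_n.
$$

Downward induction, starting from $N_n\leqslant 1$, gives $N_q\leqslant 2^{n-q}$. ∎

## 3. Concluding remarks.

The earlier proofs of Theorem 1.1 known to us are Bland's own and its textbook forms, such as those of Chvátal [2], Matoušek and Gärtner [4], Papadimitriou and Steiglitz [5] and Schrijver [6]. They share three steps.

1. An infinite run is reduced to a cycle of bases.
2. Every pivot in the cycle is shown to be degenerate, so that the variables that enter or leave are zero throughout.
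3. Those zeros are used to turn (1.2(b)) into a statement about the signs in part of a pivot column.

The column must then be related to the objective row of another tableau. Bland does this by orthogonality and Chvátal by comparing coefficients, and each goes on to extract an index and show that it should have been chosen to leave. Matoušek and Gärtner use an auxiliary linear program that is shown to be both optimal and unbounded.

The proof in §1 has none of the three steps, and it replaces the last stage by a substitution. The saving comes from using a *point* in place of a *column*. The signs in a column do not determine the outcome of the ratio test unless the right-hand sides are known to vanish, and this is why the earlier proofs need degeneracy. The signs of an overshoot always determine that outcome. Degenerate and nondegenerate pivots are therefore treated alike, and Observation 2.1 holds along every run of the method.

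Several ingredients are not new. The choice of a largest index, and the comparison of the tableau where that variable enters with one where it leaves, are Bland's. The inequality drawn from (1.3) is essentially Observation 2.1 of [1], which is used there for a different, recursive rule. Bland also remarks that one could prove Theorem 1.1 by showing that column $n$ is pivoted on at most once, but he gives no argument for that assertion. Chvátal [2] substitutes the whole line $x(\theta)$ into the objective row, in order to compare the coefficients of $\theta$. Grothmann [3] proves the finiteness of a least-index method for finding a feasible basis by playing one infeasible point against one tableau row. In his setting the basic solutions are themselves infeasible, so the point is already at hand. The contribution of the present note is to see that, in the primal simplex method, a step just past the minimum ratio supplies such a point, and that this makes the analysis of cycles and degeneracy unnecessary.

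## References

[1] Bland, R. G. (1977). New Finite Pivoting Rules for the Simplex Method. *Math. Oper. Res.* **2** 103–107.

[2] Chvátal, V. (1983). *Linear Programming*. W. H. Freeman, New York.

[3] Grothmann, R. (2019). A Simple Rule to Find a Basic Feasible Solution. arXiv:1905.09636.

[4] Matoušek, J. and Gärtner, B. (2007). *Understanding and Using Linear Programming*. Springer, Berlin.

[5] Papadimitriou, C. H. and Steiglitz, K. (1982). *Combinatorial Optimization: Algorithms and Complexity*. Prentice-Hall, Englewood Cliffs.

[6] Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley, Chichester.
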